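# A Two-stage Descent Method with Finite Termination for Linear Programs and Skew Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities over $\{x \mid Ax=b,\ x\in X\}$, where $X$ is a polyhedron and the mapping is affine with a skew-symmetric matrix. This class contains linear programs and matrix games. To a projection and contraction iteration we add periodic sweeps of two-stage steps, whose second stage starts from the previous iterate. The method needs only matrix-vector products, projections onto $X$ and a fixed number of stored vectors. We prove that, in exact arithmetic, it solves every solvable problem of this class in finitely many steps. Neither uniqueness nor strict complementarity is assumed. The same argument shows that, on every solvable linear program, the primal-dual hybrid gradient method with standard constant step sizes reaches the smallest face containing its limit and then becomes a linear iteration.

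AMS Subject Classification: 90C05, 90C33, 65K15

## 1 Introduction

The variational inequality VI$(f,S)$ asks for a point $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge 0\quad \forall x\in S,\qquad S=\{x\mid Ax=b,\ x\in X\}, \tag{1}$$

where $A\in R^{m\times n}$, $b\in R^m$ and $X\subseteq R^n$ is closed and convex. With a multiplier $y$ for the equations, it takes the form VI$(F,\Omega)$: find $u^*\in\Omega=X\times R^m$ with

$$(u-u^*)^\top F(u^*)\ge 0\quad\forall u\in\Omega,\qquad u=\begin{pmatrix}x\\ y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^\top y\\ Ax-b\end{pmatrix}. \tag{2}$$

Sun and Liu [1] treat (2) in two stages. The first is a projection and contraction step from $u^k$ to a point $\tilde u^k$. It lowers the squared distance to every solution by at least a computable amount $\Lambda_k$. The second stage is

$$u^{k+1}=P_\Omega[u^k-\gamma_2\lambda_k(u^k-\tilde u^k)],\qquad \lambda_k=\frac{\|u^k-\tilde u^k\|^2+\Lambda_k}{2\|u^k-\tilde u^k\|^2}, \tag{3}$$

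with a relaxation factor $\gamma_2$. If $\Lambda_k$ is the exact decrease, then $\lambda_k$ is an exact line search for the distance to an unknown solution, as in Gearhart and Koshy [2]. Exact line searches are what make conjugate direction methods finite. This suggests a question: *can the step size in (3) be used to solve every linear program exactly, in finitely many steps?*

For linear equations the way is classical. Starting the second search at the previous iterate gives the method of parallel tangents [3], which here reproduces Craig's conjugate gradient method [4]. The difficulty lies in the constraint $x\in X$, which makes the projection residual only piecewise linear.

The usual identification theorems remove this difficulty when the limit is strictly complementary [5–7]. That assumption cannot be checked in advance, and it can fail. Without it, Lu and Yang [8] show that the primal-dual hybrid gradient method (PDHG) identifies the strictly complementary variables. The other variables remain in a homogeneous system of linear inequalities, and the convergence obtained is linear, as it is for restarted methods [9].

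Finite methods for linear programming are of course known, but they use other operations. The method of multipliers needs exact solutions of constrained subproblems [10]. Finite conjugate gradient methods for bound constraints manage explicit active sets [11, 12].

We answer the question affirmatively, in exact arithmetic, under the standing assumption

$$X\text{ is a polyhedron},\qquad f(x)=Qx+c\ \text{ with }Q^\top=-Q,\qquad (1)\text{ has a solution}. \tag{4}$$

Linear programming is the case $Q=0$. Our method modifies the descent direction of [1], and periodically tries a sweep of steps of type (3) along a symmetrized direction.

The main new fact is Theorem 3.1. Near the limit, the nonnegative combinations of the errors form a linear subspace, and the residual is linear on that subspace, however degenerate the limit may be. Finite termination (Theorem 3.2) follows. Theorem 3.3 carries the identification over to PDHG, for which it shows that the inequality system left in [8] is eventually governed by one linear recursion. To our knowledge these statements have not been proved without a nondegeneracy assumption.

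Section 2 collects the tools. Section 3 presents the method and the proofs. Section 4 gives examples that illustrate the results and their limits.

## 2 Preliminaries

Norms are Euclidean. Under (4) multipliers exist, so the solution set $\Omega^*$ of (2) is nonempty. Moreover

$$F(u)=Mu+\begin{pmatrix}c\\-b\end{pmatrix},\qquad M=\begin{pmatrix}Q&-A^\top\\ A&0\end{pmatrix}=-M^\top .$$

Fix any $\beta>0$ and put

$$G=\beta M,\qquad \tau=\sqrt{1+\|G\|^2},\qquad r(u)=u-P_\Omega[u-\beta F(u)].$$

The zeros of $r$ are the points of $\Omega^*$. Skew symmetry gives $v^\top Gv=0$ and $\|(I-G)v\|\le\tau\|v\|$.

For a convex cone $K$, let $K^\circ=\{a\mid a^\top v\le0\ \forall v\in K\}$ and $K^\perp=K^\circ\cap(-K^\circ)$. We use the standard properties of projections.

**Lemma 2.1.** Let $C$ be closed and convex. A point $p\in C$ equals $P_C[v]$ if and only if $(v-p)^\top(z-p)\le0$ for all $z\in C$. In that case

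$$\|p-z\|^2\le\|v-z\|^2-\|v-p\|^2\qquad\forall z\in C. \tag{5}$$

If $C$ is a cone, then $v-p\in C^\circ$ and $(v-p)^\top p=0$.

Since $r$ is piecewise affine, Robinson's theorem [13] gives an error bound.

**Lemma 2.2.** There are $\chi,\epsilon>0$ such that $\operatorname{dist}(u,\Omega^*)\le\chi\|r(u)\|$ whenever $\|r(u)\|\le\epsilon$.

**Definition 2.1.** The critical cone at $u^*\in\Omega^*$ is the polyhedral cone

$$K=\{t(u-u^*)\mid t\ge0,\ u\in\Omega,\ F(u^*)^\top(u-u^*)=0\}.$$

We write $V=K\cap(-K)$, and $\Pi$ for the orthogonal projector onto $V$.

Note that $K^\circ$ is orthogonal to $V$. If $u\in\Omega$ and $u-u^*\in V$, then the segment from $u$ to $u^*$ extends beyond $u^*$ inside $\Omega$. Hence $u$ lies in the smallest face of $\Omega$ containing $u^*$.

**Lemma 2.3.** For $u^*\in\Omega^*$ there is $\eta>0$ such that

$$P_\Omega[u^*-s\beta F(u^*)+v]=u^*+P_K[v]\qquad\text{whenever }0<s\le1,\ \|v\|\le s\eta. \tag{6}$$

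**Proof.** The case $s=1$ is the local formula for the projection onto a polyhedron [14, Theorem 4.1.1]. For general $s$, apply that case to $v/s$. Put $p=P_K[v/s]$ and $a=v/s-p-\beta F(u^*)$. Then $a^\top p=0$, so

$$a^\top(z-u^*-sp)=a^\top(z-u^*-p)\le0\qquad\forall z\in\Omega.$$

Since $u^*+sp\in\Omega$, Lemma 2.1 gives $P_\Omega[u^*+sp+sa]=u^*+sp$, which is (6). ∎

For $X=R^n_+$ one may take for $\eta$ the smallest positive entry of $x^*$ and $\beta(f(x^*)-A^\top y^*)$, or any positive number if there is none.

The next lemma is a variant of Gaddum's theorem on cones [15]. The cone need not be closed, and ri denotes the relative interior.

**Lemma 2.4.** Let $E$ be a convex cone containing $0$, and let $B$ be a matrix with $v^\top Bv>0$ for all $v\ne0$. Then there is $v\in\operatorname{ri}E$ such that $e^\top Bv\ge0$ for all $e\in E$.

**Proof.** Otherwise the nonempty convex sets $B(\operatorname{ri}E)$ and $-E^\circ$ are disjoint. Separating them gives $p\neq0$ with $p^\top z\ge0$ for $z\in -E^\circ$ and $p^\top Bv\le0$ for $v\in\operatorname{ri}E$. By the first inequality, $p$ belongs to the closure of $E$. The second extends to this closure, so $p^\top Bp\le0$, a contradiction. ∎

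## 3 Main results

For $u\in\Omega$ write $\bar u=u-r(u)$ and

$$d(u)=(I-G)r(u),\qquad \hat d(u)=\tfrac12\big(d(u)+\beta F(\bar u)\big),\qquad \rho(u)=\frac{\|r(u)\|^2}{\|d(u)\|^2},$$

with $\rho(u)=1$ if $r(u)=0$. Then $\tau^{-2}\le\rho(u)\le1$.

The vector $d$ is the direction of [1], which for affine mappings goes back to He [16]. It is known that $d(u)$ and $\beta F(\bar u)$ admit the same step size [17]. We use their mean because the proof of Theorem 3.1 needs a contribution from each.

**Lemma 3.1.** Let $u\in\Omega$, $\gamma\in[1,2)$ and $u^+=P_\Omega[u-\gamma\rho(u)\hat d(u)]$. For every $\hat u\in\Omega^*$ we have $\|r(u)\|\le\tau\|u-\hat u\|$ and

$$\|u^+-\hat u\|^2\le\|u-\hat u\|^2-\gamma(2-\gamma)\rho(u)\|r(u)\|^2. \tag{7}$$

**Proof.** We omit the argument $u$. Put $\nu=d-\beta F(\bar u)=u-\beta F(u)-\bar u$. By Lemma 2.1, $\nu^\top(z-\bar u)\le0$ for all $z\in\Omega$. Also,

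$$F(\bar u)^\top(\bar u-\hat u)=F(\hat u)^\top(\bar u-\hat u)\ge0.$$

Thus both $d=\beta F(\bar u)+\nu$ and $\hat d=\beta F(\bar u)+\nu/2$ have a nonnegative inner product with $\bar u-\hat u$. Since $d^\top r=\|r\|^2$, we obtain

$$\|r\|^2\le d^\top(u-\hat u)\le\tau\|r\|\,\|u-\hat u\|,$$

which is the first assertion. Using $\hat d=d-\nu/2$, we also get

$$\hat d^\top(u^+-\hat u)\ge\hat d^\top(u^+-\bar u)\ge d^\top(u^+-\bar u)=\|r\|^2-d^\top(u-u^+).$$

With $t=\gamma\rho$, inequality (5) now yields

$$\begin{aligned}\|u^+-\hat u\|^2&\le\|u-\hat u\|^2-\|u-u^+\|^2-2t\,\hat d^\top(u^+-\hat u)\\&\le\|u-\hat u\|^2+t^2\|d\|^2-2t\|r\|^2.\end{aligned}$$

This is (7). ∎

**Algorithm 3.1** Two-stage descent method with conjugate sweeps.

**Step 0:** Choose $u^0\in\Omega$, $\beta>0$, $\gamma\in[1,2)$ and a positive integer $\ell\ge\operatorname{rank}(M)/2$. Set $k:=0$.

**Step 1:** If $r(u^k)=0$, stop. If $k$ is not a multiple of $\ell$, go to Step 3.

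**Step 2 (sweep):** Set $w^{-1}=w^0=u^k$. For $i=0,\dots,\ell-1$, compute the first stage

$$r^i=r(w^i),\qquad g^i=r(w^i-r^i)-r^i,\qquad \alpha_i=\frac{\|r^i\|^2}{\|g^i\|^2},\qquad \tilde w^i=w^i-\alpha_ig^i,$$

and then the second stage

$$\Lambda_i=\|w^{i-1}-w^i\|^2+\alpha_i\|r^i\|^2,\qquad \lambda_i=\frac{\|w^{i-1}-\tilde w^i\|^2+\Lambda_i}{2\|w^{i-1}-\tilde w^i\|^2},$$

$$w^{i+1}=w^{i-1}-\lambda_i(w^{i-1}-\tilde w^i).$$

If $r(w^{i+1})=0$, stop and return $w^{i+1}$. If a denominator vanishes, or the loop ends without stopping, discard the sweep.

**Step 3 (descent):** Set $t_k=\gamma\rho(u^k)$ and $u^{k+1}=P_\Omega[u^k-t_k\hat d(u^k)]$. Set $k:=k+1$ and go to Step 1.

**Remark 3.1.** For a linear program one can take $\ell=m$. A sweep step and a descent step each cost two projections and two products with $M$. So one sweep costs about as much as the $\ell$ descent steps that follow it. The method needs no bound on $\|A\|$ and no description of the faces of $X$.

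Discarded sweeps do not affect the points $u^k$. In the analysis, $\{u^k\}$ therefore denotes the infinite sequence generated by Step 3 alone. It stays constant if it reaches $\Omega^*$.

**Lemma 3.2.** The sequence $\{u^k\}$ converges to some $u^*\in\Omega^*$, and $\sum_k\|u^k-u^*\|<\infty$.

**Proof.** By (7), the sequence is bounded and $r(u^k)\to0$. Any cluster point $u^*$ is thus a solution, and (7) with $\hat u=u^*$ gives convergence. By (7) and Lemma 2.2, $\operatorname{dist}(u^k,\Omega^*)$ eventually decreases geometrically. If $\hat u$ is the solution nearest to $u^k$, then $\|u^*-\hat u\|\le\|u^k-\hat u\|$. Hence $\|u^k-u^*\|\le2\operatorname{dist}(u^k,\Omega^*)$. ∎

From now on $K,V,\Pi$ and $\eta$ refer to this limit. Put

$$e^k=u^k-u^*,\qquad \bar e^k=\bar u^k-u^*,\qquad R=\Pi G\Pi,$$

and let $k_0\ge1$ be the smallest integer with

$$\|e^{k_0-1}\|\le\frac{\eta}{4\tau^2}. \tag{8}$$

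**Lemma 3.3.** For $k\ge k_0$ we have $e^k,\bar e^k\in K$, and there are $a^k,h^k\in K^\circ$ such that

$$\bar e^k=(I-G)e^k-a^k, \tag{9}$$

$$e^k-e^{k+1}=t_kG\bar e^k+\tfrac12t_ka^k+h^k. \tag{10}$$

The sequences $\bar e^k$, $a^k$ and $h^k$ are absolutely summable.

**Proof.** Let $k\ge k_0-1$, so that $\|e^k\|\le\eta/(4\tau^2)$. By (6) with $s=1$, we have $\bar e^k=P_K[(I-G)e^k]$. This gives (9), with $\|\bar e^k\|,\|a^k\|\le\tau\|e^k\|$. It also gives

$$d(u^k)=(I-G)(e^k-\bar e^k)=G\bar e^k+a^k.$$

Put $s=t_k/2\in(0,1)$. Then

$$u^k-t_k\hat d(u^k)=u^*-s\beta F(u^*)+v,\qquad v=e^k-s\big(d(u^k)+G\bar e^k\big).$$

We have $1\le2s\tau^2$. Both $\|d(u^k)\|$ and $\|G\bar e^k\|$ are at most $\tau^2\|e^k\|$, the former by Lemma 3.1. Hence $\|v\|\le4s\tau^2\|e^k\|\le s\eta$, and (6) gives $e^{k+1}=P_K[v]\in K$. Taking $h^k=v-e^{k+1}$ proves (10). Summability follows from these bounds and Lemma 3.2. ∎

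If $u^*$ is strictly complementary, then $K$ is a subspace and these relations are already linear. The next theorem shows that they are linear in every case.

**Theorem 3.1.** Assume (4). Let $E$ be the set of finite nonnegative combinations of the vectors $e^k$, $k\ge k_0$. Then:

(i) $E$ is a linear subspace of $V$. In particular, for $k\ge k_0$ the point $u^k$ lies in the smallest face of $\Omega$ containing $u^*$.

(ii) $r(u^*+e)=Re$ for every $e\in E$ with $\|e\|\le\eta/\tau$.

(iii) $RE\subseteq E\subseteq\operatorname{range}R$.

(iv) $E$ is orthogonal to $\hat u-u^*$ for every $\hat u\in\Omega^*$.

**Proof.** All indices in this proof are at least $k_0$.

(i) The set $E$ is a convex cone contained in $K$. Lemma 2.4 with $B=I+G$ gives $v\in\operatorname{ri}E$ such that

$$v^\top(I-G)e^j\ge0\qquad\text{for all }j. \tag{11}$$

Since $v$ is a relative interior point, $v-\epsilon e^{k_0}\in E$ for small $\epsilon>0$. So $v=\sum_k\mu_ke^k$ is a finite sum with $\mu_k\ge0$ and $\mu_{k_0}>0$. The partial sums $\sigma_j=\sum_{k\le j}\mu_k$ are positive and bounded. From $e^k=\sum_{j\ge k}(e^j-e^{j+1})$ and (10), we obtain

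$$v=Gp+a,\qquad p=\sum_j\sigma_jt_j\bar e^j\in K,\qquad a=\sum_j\sigma_j\big(\tfrac12t_ja^j+h^j\big)\in K^\circ. \tag{12}$$

Skew symmetry gives $v^\top p=a^\top p\le0$. On the other hand, $v\in K$ and $a^j\in K^\circ$, so (9) gives

$$v^\top p\ge\sum_j\sigma_jt_j\,v^\top(I-G)e^j.$$

Therefore equality holds in (11) for every $j$. Combining these equalities with the weights $\mu_j$, we get $\|v\|^2=v^\top(I-G)v=0$.

A convex cone with $0$ in its relative interior is a subspace. Since $E\subseteq K$, it follows that $E\subseteq V$.

(ii) We first show that $p=0$. Since $v=0$, we have $Gp=-a$ and $a^\top p=0$. All the numbers $(a^j)^\top p$ and $(h^j)^\top p$ are nonpositive, so by (12) they all vanish. Then (10) gives

$$(e^j-e^{j+1})^\top p=-t_j(\bar e^j)^\top Gp=t_j(\bar e^j)^\top a\le0.$$

Summing over a tail yields $(e^j)^\top p\le0$. Moreover $(e^j)^\top Gp=-(e^j)^\top a=0$, because $e^j\in V$. By (9), therefore, $(\bar e^j)^\top p=(e^j)^\top p\le0$. The definition of $p$ now gives $\|p\|^2\le0$.

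Thus $p=0$ and $a=0$. If a convergent series of elements of a closed convex cone has sum zero, then the negative of each term lies in the cone. Applied to (12), this gives

$$\bar e^j\in V,\qquad a^j,h^j\in K^\perp. \tag{13}$$

Applying $\Pi$ to (9) yields $\bar e^j=(I-R)e^j$, so $(R-G)e^j=a^j$. By linearity,

$$(R-G)E\subseteq K^\perp. \tag{14}$$

For $e\in E$, the vector $(I-G)e$ is thus the sum of $(I-R)e\in V$ and a vector in $K^\perp$. Hence $P_K[(I-G)e]=(I-R)e$. If $\|e\|\le\eta/\tau$, then (6) gives $r(u^*+e)=Re$.

(iii) Applying $\Pi$ to (10) gives

$$e^j-e^{j+1}=t_jTe^j,\qquad T=R-R^2.$$

So $TE\subseteq E$. Summing over a tail shows that $e^j\in\operatorname{range}R$.

The skew matrix $R$ is diagonalizable over the complex numbers, with eigenvalues of the form $\mathrm i\omega$, $\omega$ real. The map $\mathrm i\omega\mapsto \mathrm i\omega+\omega^2$ is injective. By Lagrange interpolation, $R$ is therefore a polynomial in $T$. Taking real parts makes its coefficients real. Hence $RE\subseteq E$.

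(iv) Let $z=\hat u-u^*$. Since

$$0\le F(u^*)^\top z=F(\hat u)^\top z\le0,$$

both products vanish and $z\in K$. For small $q\in V$ we have $u^*\pm q\in\Omega$, so

$$0\le F(\hat u)^\top(\pm q-z)=\pm(Mz)^\top q.$$

Thus $z$ is orthogonal to $GV$. By (10) and (13), $(e^j-e^{j+1})^\top z=0$ for all $j$. Since $e^j\to0$, we get $(e^j)^\top z=0$. ∎

For linear programs the theorem has a simple reading: a pair of variables that is not strictly complementary in the limit has stopped moving.

**Corollary 3.1.** Let $Q=0$, $X=R^n_+$ and $k\ge k_0$. If $x_i^*=0$, then $x_i^k=0$. If in addition $(c-A^\top y^*)_i=0$, then $(c-A^\top y^k)_i=0$.

**Proof.** If $x_i^*=0$, the $i$th coordinate vector is orthogonal to $V$, which gives the first claim. Under the additional hypothesis this vector also lies in $K$. So (14) gives $(Ge^k)_i=(Re^k)_i=0$. ∎

We can now prove finite termination.

**Theorem 3.2.** Assume (4). In exact arithmetic, Algorithm 3.1 stops at a solution of VI$(F,\Omega)$ at some iteration $k\le k_0+\ell-1$, where $k_0$ is given by (8).

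More precisely, a sweep started at $u^k\ne u^*$ with $k\ge k_0$ reaches $u^*$. The number of its steps is at most the number of distinct nonzero singular values of $R$. Along this sweep the distance to every solution decreases, and

$$\|w^i-u^*\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^i\|u^k-u^*\|, \tag{15}$$

where $\kappa$ is the ratio of the largest to the smallest nonzero singular value of $R$.

**Proof.** Put $H=R^\top R=-R^2$. By Theorem 3.1(iii), $H$ maps $E$ into itself and is positive definite on $E$. Let

$$z^i=w^i-u^*,\qquad L_0=\{0\},\qquad L_i=\operatorname{span}\{Hz^0,\dots,H^iz^0\}\subseteq E.$$

We show by induction that, until $u^*$ is reached, the sweep is well defined and

$$z^i\in z^0+L_i,\qquad z^i\perp L_i. \tag{16}$$

This is clear for $i=0$. Suppose it holds up to $i$ and that $z^i\ne0$.

For $j\le i$ we have $\|z^j\|\le\|z^0\|$ and $\|(I-R)z^j\|\le\tau\|z^0\|\le\eta/\tau$. So Theorem 3.1(ii) applies to both residual evaluations, and

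$$r^j=Rz^j,\qquad g^j=Hz^j\in L_{j+1},\qquad (g^j)^\top z^j=\|r^j\|^2>0.$$

In particular $g^j\notin L_j$, so $\dim L_{j+1}=j+1$. The vector $\tilde z=\tilde w^i-u^*=z^i-\alpha_ig^i$ satisfies

$$\tilde z\perp g^i,\qquad \|\tilde z\|^2=\|z^i\|^2-\alpha_i\|r^i\|^2.$$

For $i=0$ we get $\lambda_0=1$ and $z^1=\tilde z$, which satisfies (16).

Let $i\ge1$. Since $z^{i-1}-z^i\in L_i$ is orthogonal to $z^i$,

$$\Lambda_i=\|z^{i-1}\|^2-\|\tilde z\|^2>0.$$

Thus $\Lambda_i$ is the exact decrease. Consequently $q=z^{i-1}-\tilde z$ is nonzero, $\lambda_i=q^\top z^{i-1}/\|q\|^2$, and $z^{i+1}\perp q$.

Consider the $i$-dimensional space $W=L_{i-1}+\operatorname{span}\{g^i\}$. We have $g^i\perp L_{i-1}$, because $HL_{i-1}\subseteq L_i$. We also have $(g^i)^\top z^{i-1}=(z^i)^\top g^{i-1}=0$. Therefore $z^{i-1}$ and $\tilde z$ are both orthogonal to $W$, and so are $q$ and $z^{i+1}$.

As $q$ is a nonzero vector in $L_{i+1}$, it follows that $L_{i+1}=W+\operatorname{span}\{q\}$. Hence $z^{i+1}\perp L_{i+1}$. Also $z^{i+1}=z^{i-1}-\lambda_iq\in z^0+L_{i+1}$. This completes the induction.

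By (16), $\|z^i\|$ is the minimum of $\|\pi(H)z^0\|$ over polynomials $\pi$ of degree at most $i$ with $\pi(0)=1$. A scaled Chebyshev polynomial gives (15). A polynomial vanishing at the nonzero eigenvalues of $H$ gives the bound on the number of steps. These eigenvalues have even multiplicity, so at most $\operatorname{rank}(R)/2\le\ell$ of them are distinct.

By Theorem 3.1(iv), $\|w^i-\hat u\|^2=\|z^i\|^2+\|u^*-\hat u\|^2$ for every $\hat u\in\Omega^*$, and this decreases with $i$. Finally, one of $k_0,\dots,k_0+\ell-1$ is a multiple of $\ell$. ∎

**Remark 3.2.** For a linear program with $X=R^n_+$, the number $\kappa$ depends only on the columns of $A$ with $x_i^*>0$. The index $k_0$ depends on the limit through $\eta$, which may be very small. We do not claim a polynomial bound on $k_0$, or stability under rounding errors.

The argument for Theorem 3.1(i) applies to other iterations as well. Let $D$ be symmetric and positive definite, and consider the proximal iteration

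$$u^{k+1}=P_\Omega\big[u^{k+1}-F(u^{k+1})+D(u^k-u^{k+1})\big]. \tag{17}$$

For $Q=0$ this includes PDHG [18],

$$x^{k+1}=P_X[x^k-s_1(c-A^\top y^k)],\qquad y^{k+1}=y^k-s_2\big(A(2x^{k+1}-x^k)-b\big),$$

with $s_1,s_2>0$ and $s_1s_2\|A\|^2<1$. Indeed, one takes

$$D=\begin{pmatrix}I/s_1&A^\top\\ A&I/s_2\end{pmatrix}.$$

**Theorem 3.3.** Assume (4), and let $\{u^k\}$ satisfy (17). Then $u^k$ converges to some $u^*\in\Omega^*$. For all large $k$, the point $u^k$ lies in the smallest face of $\Omega$ containing $u^*$, and $u^{k+1}-u^*=J(u^k-u^*)$ for a fixed linear map $J$.

**Proof.** Take $\beta=1$. For $\hat u\in\Omega^*$, Lemma 2.1 gives

$$(u^{k+1}-\hat u)^\top D(u^k-u^{k+1})\ge(u^{k+1}-\hat u)^\top F(u^{k+1})\ge0.$$

In the norm induced by $D$, this means

$$\|u^{k+1}-\hat u\|_D^2\le\|u^k-\hat u\|_D^2-\|u^k-u^{k+1}\|_D^2.$$

Also $\|r(u^{k+1})\|\le\|D(u^k-u^{k+1})\|$. As in Lemma 3.2, the sequence converges to a solution $u^*$, and $e^k=u^k-u^*$ is absolutely summable. Let $K,V,\Pi$ refer to this limit. By (6) and (17), for all large $k$,

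$$e^k\in K,\qquad D(e^k-e^{k+1})=Me^{k+1}+h^k,\qquad h^k\in K^\circ. \tag{18}$$

The spans of the tails of $\{e^k\}$ eventually coincide. Choose $k_1$ so that (18) holds for $k\ge k_1$ and $e^{k_1}\in\operatorname{span}\{e^k\mid k>k_1\}$. Let $E$ be the convex cone generated by the $e^k$ with $k\ge k_1$, and take $v$ from Lemma 2.4 with $B=D$. As in (12),

$$Dv=Mp+a,\qquad p=\sum_{j\ge k_1}\sigma_je^{j+1}\in K,\qquad a\in K^\circ,$$

with all $\sigma_j>0$. Hence $p^\top Dv\le0$. Since each $(e^{j+1})^\top Dv$ is nonnegative, all of them vanish. The vector $v$ lies in the span of these $e^{j+1}$, so $v^\top Dv=0$ and $v=0$.

Thus $E$ is a subspace of $V$, which proves the assertion about the face. Applying $\Pi$ to (18) gives

$$\Pi(D+M)e^{k+1}=\Pi De^k.$$

The map $\Pi(D+M)$ is invertible on $V$, because $q^\top(D+M)q>0$ for $q\neq0$. This defines $J$. ∎

## 4 Examples

Since finite termination is an exact statement, we give examples that can be checked by hand. In all of them $\beta=1$.

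**Example 4.1 (a degenerate limit).** Let $X=R^4_+$, $f=0$, and

$$A=\begin{pmatrix}1&0&0&1\\0&1&0&-1\\0&0&2&0\end{pmatrix},\qquad b=\begin{pmatrix}40\\40\\80\end{pmatrix},\qquad x^0=(41,41,41,0),\qquad y^0=0.$$

Let $u^*$ be the solution with $x^*=(40,40,40,0)$ and $y^*=0$. Both $x_4^*$ and its reduced cost vanish.

The errors stay in the subspace $\{x_1=x_2,\ x_4=0,\ y_1=y_2\}$, which $M$ maps onto itself, and no projection changes its argument. So the descent steps converge to the degenerate solution $u^*$. They never reach it, since each multiplies the error by an invertible matrix $I-t(M-M^2)$. The same is true of the method of [1].

The sweep reaches $u^*$ in two steps, as Table 1 shows. The components $x_4$ and $y$ remain zero throughout.

Table 1: The sweep in Example 4.1

| $i$ | Error of $w^i$ in $(x_1,x_2,x_3)$ | $\alpha_i$ | $\Lambda_i$ | $\lambda_i$ |
|---|---|---|---|---|
| 0 | $(1,\ 1,\ 1)$ | $1/3$ | $2$ | $1$ |
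| 1 | $(2/3,\ 2/3,\ -1/3)$ | $1/2$ | $8/3$ | $3/2$ |
| 2 | $(0,\ 0,\ 0)$ | | | |

**Example 4.2 (the direction $d$ does not identify the face).** Minimize $x_2$ subject to $x_1+x_2=1$, $x\ge0$. The unique solution is $x^*=(1,0)$, $y^*=0$, and it is strictly complementary.

Suppose the method of [1] has $x_2^k=0$ for all large $k$, and put $\zeta_k=(x_1^k-1)+\mathrm i y^k$. For large $k$, the $x_2$-component of $d(u^k)$ is $x_1^k-1$. So $x_2^{k+1}=0$ requires $\operatorname{Re}\zeta_k\ge0$. The other two components give

$$\zeta_{k+1}=\big(1-t_k(1+\mathrm i)\big)\zeta_k,$$

where the combined step $t_k$ of the two stages is bounded away from zero.

Each step turns $\zeta_k$ clockwise by an angle that is bounded away from zero and smaller than $3\pi/4$. A nonzero sequence of this kind cannot stay in a half-plane. Hence, unless it hits the solution exactly, that method leaves the optimal face infinitely often. This is why Step 3 uses $\hat d$.

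**Example 4.3 (skew symmetry is needed).** Take $X=R_+$, $f(x)=x$ and no equations. This problem is affine and monotone. With $D=1$ and $x^0=1$, iteration (17) gives $x^k=2^{-k}$, which never enters the face $\{0\}$. So skew symmetry cannot be weakened to monotonicity in Theorem 3.3.
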